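# A SHORT PROOF OF THE STANDARD-FORM THEOREM FOR REGULARIZATION AND TRUNCATED *GSVD*

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Let $A$ be $m\times n$ and $L$ be $p\times n$, where $m\ge n\ge p$, $L$ has full row rank, and the two null spaces intersect trivially. Hansen showed that Eldén's transformation to standard form turns a generalized SVD (GSVD) of $(A,L)$ into an ordinary SVD. He also showed that the Tikhonov and truncated SVD solutions built from this SVD transform back into the Tikhonov and truncated GSVD solutions. We prove this theorem from three elementary identities, without weighted pseudoinverses, oblique projections or any previous result about the GSVD. Under the same assumptions, the identities also give the existence of the GSVD and the invariance of generalized cross-validation.

*AMS subject classification:* 65F20, 65F22, 15A23.

*Keywords:* Tikhonov regularization, generalized SVD, truncated GSVD, standard form.

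## 1. Introduction.

Ill-conditioned least squares problems are often stabilized by Tikhonov's method, in which one solves

$$\min\{\|Ax-b\|^2+\lambda^2\|Lx\|^2\},\qquad \lambda>0. \tag{1.1}$$

When $L$ is the identity, the problem is in *standard form* and is naturally analyzed by the SVD. For other $L$ that role is played by the GSVD of Van Loan [11]. Our subject is the passage from one setting to the other.

We write $\|\cdot\|$ for the 2-norm, $N(\cdot)$ for the null space and a superscript $+$ for the pseudoinverse. The $p\times p$ exchange matrix is $E=\operatorname{antidiag}(1,\dots,1)$, so that $E=E^T=E^{-1}$. Our assumptions throughout are those of Hansen [4]:

$$A\in\mathbb R^{m\times n},\quad L\in\mathbb R^{p\times n},\quad m\ge n\ge p,\quad \operatorname{rank}(L)=p,\quad N(A)\cap N(L)=\{0\}. \tag{1.2}$$

The matrix $A$ may be rank deficient. By the last condition $A^TA+\lambda^2L^TL$ is positive definite, and (1.1) has the unique solution

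$$x_\lambda=(A^TA+\lambda^2L^TL)^{-1}A^Tb. \tag{1.3}$$

Hilgers [8] and Eldén [2] reduced (1.1) to a standard-form problem with a new matrix $\bar A$. Hansen [4] introduced the truncated GSVD (TGSVD) solution, and his Theorem 6.1 ties together regularization, the GSVD and the TGSVD. It expresses the SVD of $\bar A$ through the GSVD of $(A,L)$, and shows that the regularized and TGSVD solutions can both be obtained from the reduced problem. We take this to be the main theorem of [4] and call it the *standard-form theorem*.

The proof in [4] quotes the relation between the two decompositions from a companion paper [5]. The customary derivation today uses Eldén's $A$-weighted pseudoinverse of $L$ and its expression in terms of the GSVD [3]; see [6, 10]. This pseudoinverse has since been interpreted by means of oblique projections [7] and of operators between Hilbert spaces [9]. Edelman and Wang [1, Section 7] explain the underlying obstacle: for $p<n$, one cannot in general obtain $L^+$ by inverting the GSVD of $L$ factor by factor.

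We avoid the obstacle by multiplying $\bar A$ by $L$ before any GSVD is introduced. This removes $L^+$ from the problem. Inserting the GSVD then gives a single equation with two blocks, one of which is the desired factorization of $\bar A$, while the other supplies all the orthogonality needed. The results are known, and our contribution is the proof.

Section 2 contains the definitions and the three identities. The theorem is proved in Section 3, and cross-validation is treated in Section 4. In Section 5 we compare the argument with earlier ones. The only decompositions whose existence we assume are the QR factorization and the SVD.

## 2. The GSVD and the transformation to standard form

We recall the objects of [4] in the notation used there. Blocks with subscript $o$ have $n-p$ columns and are absent if $p=n$.

DEFINITION 2.1: A *GSVD* of $(A,L)$ consists of a matrix $U=[U_p,U_o]\in\mathbb R^{m\times n}$ with orthonormal columns, an orthogonal $V\in\mathbb R^{p\times p}$, a nonsingular $X=[X_p,X_o]\in\mathbb R^{n\times n}$, and $p\times p$ matrices $\Sigma_p=\operatorname{diag}(\sigma_i)$ and $M=\operatorname{diag}(\mu_i)$, such that

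$$AX=[U_p\Sigma_p,\;U_o],\qquad LX=[VM,\;0], \tag{2.1}$$

$$0\le\sigma_1\le\dots\le\sigma_p,\qquad \mu_1\ge\dots\ge\mu_p>0,\qquad \sigma_i^2+\mu_i^2=1. \tag{2.2}$$

If at least $k$ of the $\sigma_i$ are nonzero, the associated *TGSVD solution* is

$$x_k=X_p\hat\Sigma_k^+U_p^Tb+X_oU_o^Tb,\qquad \hat\Sigma_k^+=\operatorname{diag}(0,\dots,0,\sigma_{p-k+1}^{-1},\dots,\sigma_p^{-1}). \tag{2.3}$$

Eldén's transformation [2] starts from two QR factorizations,

$$L^T=[K_p,K_o]\begin{bmatrix}R_p\\0\end{bmatrix},\qquad AK_o=[H_o,H_1]\begin{bmatrix}T_o\\0\end{bmatrix}, \tag{2.4}$$

where $[K_p,K_o]$ and $[H_o,H_1]$ are orthogonal. The square matrix $R_p$ is nonsingular because $\operatorname{rank}(L)=p$. So is $T_o$, because the columns of $K_o$ form a basis of $N(L)$, on which $A$ is injective. The standard-form problem is

$$\min\{\|\bar A\bar x-\bar b\|^2+\lambda^2\|\bar x\|^2\},\qquad \bar A=H_1^TAL^+,\quad \bar b=H_1^Tb, \tag{2.5}$$

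with $L^+=K_pR_p^{-T}$. A vector $\bar x\in\mathbb R^p$ is transformed back by

$$x=L^+\bar x+K_oT_o^{-1}H_o^T(b-AL^+\bar x). \tag{2.6}$$

The matrix $\bar A$ has $p$ columns and $m-n+p\ge p$ rows. By an *SVD* of $\bar A$ we mean a factorization $\bar A=\bar U\Psi\bar V^T$ with $\bar U^T\bar U=\bar V^T\bar V=I_p$ and $\Psi=\operatorname{diag}(\psi_i)$, where $\psi_1\ge\dots\ge\psi_p\ge0$. For $0\le k\le\operatorname{rank}(\bar A)$ and $\lambda>0$, the truncated SVD and regularized solutions of (2.5) are

$$\bar x_k=\bar V\Psi_k^+\bar U^T\bar b,\qquad \Psi_k^+=\operatorname{diag}(\psi_1^{-1},\dots,\psi_k^{-1},0,\dots,0), \tag{2.7a}$$

$$\bar x_\lambda=\bar V(\Psi^2+\lambda^2I)^{-1}\Psi\bar U^T\bar b=(\bar A^T\bar A+\lambda^2I)^{-1}\bar A^T\bar b. \tag{2.7b}$$

The following lemma removes $L^+$, $K_o$ and $T_o$ from the rest of the argument.

LEMMA 2.2: *For any $b$ and $\bar x$, with $x$ given by* (2.6),

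$$\bar AL=H_1^TA, \tag{2.8a}$$

$$Lx=\bar x, \tag{2.8b}$$

$$b-Ax=H_1(\bar b-\bar A\bar x). \tag{2.8c}$$

PROOF: By (2.4) we have $L=R_p^TK_p^T$ and $AK_o=H_oT_o$. Hence $L^+L=I-K_oK_o^T$ and $H_1^TAK_o=0$, which gives (2.8a). Also $LL^+=I$ and $LK_o=0$, which gives (2.8b). Finally $AK_oT_o^{-1}=H_o$, so

$$b-Ax=(I-H_oH_o^T)(b-AL^+\bar x)=H_1H_1^T(b-AL^+\bar x),$$

which is (2.8c). ■

## 3. The standard-form theorem

Neither decomposition is unique, so we state the relation between them in both directions. The next theorem contains Theorem 6.1 of [4]. Part (d) also contains Theorem 2.1 of that paper, and its proof establishes the formulas of Theorem 6.2.

THEOREM 3.1: *Assume* (1.2), *and let $b\in\mathbb R^m$.*

(a) *Every GSVD of $(A,L)$ yields an SVD of $\bar A$ through*

$$\bar U=H_1^TU_pE,\qquad \Psi=E\Sigma_pM^{-1}E,\qquad \bar V=VE. \tag{3.1}$$

(b) *For decompositions related by* (3.1) *and for $0\le k\le\operatorname{rank}(\bar A)$, the map* (2.6) *takes $\bar x_k$ to the TGSVD solution $x_k$.*

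(c) *For every $\lambda>0$, the map* (2.6) *takes $\bar x_\lambda$ to the regularized solution $x_\lambda$.*

(d) *Every SVD of $\bar A$ arises through* (3.1) *from a GSVD of $(A,L)$. In particular, a GSVD exists.*

PROOF: (a) Multiply (2.8a) on the right by $X$ and use (2.1):

$$[\,\bar AVM,\;\;0\,]=[\,H_1^TU_p\Sigma_p,\;\;H_1^TU_o\,]. \tag{3.2}$$

The first block says that $\bar A=H_1^TU_p\Sigma_pM^{-1}V^T=\bar U\Psi\bar V^T$. The second says that the $m\times m$ matrix $[U_o,H_1]$ is orthogonal. Therefore

$$H_1\bar U=H_1H_1^TU_pE=(I-U_oU_o^T)U_pE=U_pE, \tag{3.3}$$

and so $\bar U^T\bar U=(H_1\bar U)^T(H_1\bar U)=I$. The matrix $\bar V$ is orthogonal, and by (2.2) the diagonal of $\Psi$ is nonnegative and nonincreasing.

(b) Write the vector (2.6) as $x=X_py+X_oz$. By (2.1), $Lx=VMy$ and $U_o^TAx=z$. Now (2.8b) gives $y=M^{-1}V^T\bar x$, while (2.8c) and $U_o^TH_1=0$ give $z=U_o^Tb$. Thus

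$$x=X_pM^{-1}V^T\bar x+X_oU_o^Tb. \tag{3.4}$$

By (3.3) we have $\bar U^T\bar b=EU_p^Tb$, so $\bar x_k=V(E\Psi_k^+E)U_p^Tb=VM\hat\Sigma_k^+U_p^Tb$. With this $\bar x$, Eq. (3.4) becomes (2.3).

(c) By (2.7b), $\bar A^T(\bar b-\bar A\bar x_\lambda)=\lambda^2\bar x_\lambda$. For the corresponding $x$, Eqs. (2.8c), (2.8a) and (2.8b) give in turn

$$A^T(b-Ax)=A^TH_1(\bar b-\bar A\bar x_\lambda)=L^T\bar A^T(\bar b-\bar A\bar x_\lambda)=\lambda^2L^TLx.$$

By (1.3), $x=x_\lambda$.

(d) Given an SVD of $\bar A$, put $\Gamma=E\Psi E$ and, guided by [4, Eq. (6.9)], define

$$M=(I+\Gamma^2)^{-1/2},\quad \Sigma_p=\Gamma M,\quad U=[H_1\bar UE,\;H_o],\quad V=\bar VE,\quad Y=\begin{bmatrix}M^{-1}V^TL\\H_o^TA\end{bmatrix}.$$

Then $U$ and $V$ have orthonormal columns, and (2.2) and (3.1) hold. Moreover $[VM,0]\,Y=L$, and by (2.8a),

$$[U_p\Sigma_p,\;U_o]\,Y=H_1\bar AL+H_oH_o^TA=(H_1H_1^T+H_oH_o^T)A=A.$$

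Hence $N(Y)\subseteq N(A)\cap N(L)=\{0\}$. The $n\times n$ matrix $Y$ is therefore nonsingular, and $X=Y^{-1}$ satisfies (2.1). ■

REMARK: The pairing of the decompositions in (b) is implicit in [4], and it cannot be dropped in general. For $A=L=I_2$ and $k=1$, the vector $x_k$ is the orthogonal projection of $b$ onto a line that depends on the GSVD chosen. The pairing is immaterial when $\psi_k>\psi_{k+1}$, where $\psi_{p+1}=0$. In that case $\bar x_k=f(\bar A^T\bar A)\bar A^T\bar b$, with $f(t)=1/t$ for $t\ge\psi_k^2$ and $f(t)=0$ otherwise. This does not depend on the SVD, so (b) holds for any SVD and any GSVD.

## 4. Residuals and generalized cross-validation

For a method of the form $x=Bb$, the generalized cross-validation (GCV) function is $\|b-Ax\|^2/[\operatorname{trace}(I-AB)]^2$. Theorem 6.3 of [4] states that the transformation preserves this function for truncation and for Tikhonov's method. It is proved there by expanding both residuals in singular vectors. Identity (2.8c) gives the result for all linear methods at once.

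COROLLARY 4.1: *Assume* (1.2). *Let $\bar x=\bar B\bar b$ for a fixed matrix $\bar B$, and let $B$ be the matrix such that* (2.6) *gives $x=Bb$ for all $b$. Then*

$$\|b-Ax\|=\|\bar b-\bar A\bar x\|,\qquad \operatorname{trace}(I_m-AB)=\operatorname{trace}(I_{m-n+p}-\bar A\bar B). \tag{4.1}$$

*Thus the two GCV functions agree whenever the common trace is nonzero.*

PROOF: The first equality follows from (2.8c) and $H_1^TH_1=I$. Since (2.8c) holds for all $b$, we also have $I-AB=H_1(I-\bar A\bar B)H_1^T$. Taking traces gives the second. ■

By Theorem 3.1, the corollary applies to the pairs $(\bar x_k,x_k)$ and $(\bar x_\lambda,x_\lambda)$.

## 5. Comparison with earlier proofs

The shortest earlier route to (a) and (b) that we know introduces the $A$-weighted pseudoinverse and the null-space component of the solution,

$$L_A^+=\bigl(I-(A(I-L^+L))^+A\bigr)L^+,\qquad x_N=(A(I-L^+L))^+b.$$

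It then needs two groups of facts:

1. In terms of the QR factors, (2.6) equals $L_A^+\bar x+x_N$, and $AL_A^+=H_1\bar A$. See Xiang and Zou [12, Section 2].
2. In terms of the GSVD, $L_A^+=X_pM^{-1}V^T$ and $x_N=X_oU_o^Tb$. See [3, 6].

Once these are granted, (a) and (b) follow quickly. The work lies in evaluating the same two auxiliary objects twice, once from each factorization. The existence of the GSVD is taken from a separate theorem.

Our proof has no such intermediate objects, and it never expresses a pseudoinverse in terms of the GSVD. The two factorizations meet directly in (3.2), through one multiplication by $X$. Formula (3.4), which on the earlier route combines items 1 and 2, is obtained by reading off the coordinates of $x$. The identity behind (3.2) also proves the converse, and with it the existence of the GSVD.

Several ingredients are due to others. Identity (2.8b) and the equality of the residual norms are standard [4, 6]. Part (c) goes back to Eldén [2] and already has a short proof by orthogonal splitting of the functional (1.1), as in [12, Section 2.3]; identities (2.8a) and (2.8c) are implicit in that splitting. The matrices in (d) are Hansen's, who derives them from a GSVD already known to exist, whereas we verify them directly. Projecting out the image of $N(L)$ under $A$, as $H_1^T$ does, is also the device used in [1, Section 7.2]. The companion paper [5] is cited here on the authority of [4], and we have not compared our argument with its text.

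## 6. Conclusion

Under assumptions (1.2), the standard-form theorem follows from the three identities (2.8a–c). The first converts a GSVD of $(A,L)$ into an SVD of $\bar A$, and conversely. The other two determine the coordinates of the back-transformed vector, and hence identify the TGSVD solution. Used in succession, the three carry the normal equations of the standard-form problem into those of (1.1).
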